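# A Short Convergence Proof for Stochastic Variance Reduced Methods with an Adaptive Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Han and Guo equipped SVRG and SARAH with a stepsize built from local estimates of the Lipschitz constant, and stated linear convergence theorems for the resulting methods, SVRG-AS and SARAH-AS. We give a short self-contained proof of both theorems from one inequality: every inner step contracts the excess of the expected optimality gap over a fixed fraction of the gap at the start of the epoch. The proof needs only one of the two original conditions on the epoch length, gives a smaller convergence factor, and allows the stepsize to vary inside an epoch. It also avoids an invalid step in the original argument.

**Keywords** stochastic variance reduced methods · adaptive stepsize · last iterate · linear convergence

## 1 Introduction

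Many training problems in machine learning take the form

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1.1}$$

where the $f_i$ are smooth and convex and $F$ is strongly convex. Stochastic gradient descent [1] samples one component per step, and the resulting noise limits its speed. SVRG [2] and SARAH [3] reduce this noise by computing a full gradient once in each *epoch* of $m$ steps.

Both methods require a stepsize. Tan, Ma, Dai and Qian [4] computed it by the Barzilai–Borwein rule. They proved linear convergence, in squared distance, for SVRG restarted from its last inner iterate. Liu, Han and Guo [5] used local Lipschitz estimates instead. Their main results, Theorems 4 and 5 of [5], assert that SVRG-AS and SARAH-AS converge linearly in function value.

Related analyses reach different conclusions. Last-iterate SARAH is treated in distance in [6] and in gradient norm in [7]. Weighted restarts are developed in [8], and the recent short expositions [9,10] restart from a random inner iterate. For the two theorems considered here, the only earlier argument we know is that of [5].

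That argument follows the plan of [4]. For each method it unrolls a recursion with constant stepsize, bounds a geometric series, and obtains a factor with two terms. It then tries to make their sum less than one by exponential estimates, a second condition on $m$ and, for SVRG-AS, a case distinction. For SARAH-AS it also imports an error bound that takes two lemmas in [3].

This paper makes three contributions.

1) We reduce both theorems to the inequality
$$D_{t+1}-\theta D_0\le(1-\gamma\mu\eta_t)(D_t-\theta D_0),\tag{1.2}$$
where $D_t$ is the expected gap after $t$ inner steps, $\eta_t$ is the stepsize, $\mu$ is the strong convexity constant, $0<\theta<1$ and $1\le\gamma<2$. The geometric series, exponential estimates, case distinction and second condition on $m$ all disappear.

2) We obtain the SARAH error bound from a single supermartingale, in place of summing and comparing two recursions. The computation allows varying stepsizes.

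3) Our factor is always below one. The bounds derived in [5] can exceed one under the hypotheses stated there.

The two moment bounds that we prove along the way are due to Johnson and Zhang [2] and, for constant stepsize, to Nguyen et al. [3]. Centering a recursion at its fixed point is a familiar device for stochastic gradient descent; see [11, Theorem 4.6]. Our observation is that the first condition in each theorem of [5] is exactly what allows centering at $\theta D_0$, after which nothing remains to be balanced.

Section 2 recalls the algorithms and the statement to be proved, and Section 3 contains the proof. Section 4 compares the convergence factors, and Section 5 concludes. The textbook inequalities we use are proved in the Appendix.

## 2 Background

We work under the hypothesis of [5].

**Assumption 1** *Every $f_i$ is convex and has an $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex with $\mu>0$.*

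Let $w_*$ be the minimizer, and write $\Delta(w)=F(w)-F(w_*)$ and $\kappa=L/\mu\ge1$.

### 2.1 Local Estimation of the Lipschitz Constant

Let $\tilde w_k$ be the starting point of epoch $k$. Following [12], the methods of [5] compute

$$\Lambda_k=\frac{\|\nabla F(\tilde w_k)-\nabla F(\tilde w_{k-1})\|}{\|\tilde w_k-\tilde w_{k-1}\|},\qquad k\ge1.$$

Assumption 1 gives $\Lambda_k\in[\mu,L]$. If the two points coincide, any value in this interval may be assigned. At inner step $t$ of epoch $k\ge1$, the stepsize is

$$\eta_t^k=\frac1{m^hL_k},\qquad h=h(\delta_1k+\delta_2t)\in[\tfrac12,1),\tag{2.1}$$

where $h$ follows a prescribed schedule and the moving average $L_k$ is a convex combination of $\Lambda_1,\dots,\Lambda_k$. Thus all stepsizes of an epoch are determined when it begins, and

$$\frac1{m^hL}\le\eta_t^k\le\frac1{m^h\mu}.\tag{2.2}$$

Epoch $0$ uses a stepsize $\eta_{\rm init}$ supplied by the user.

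### 2.2 The SVRG and SARAH Methods

We number the epochs of both methods from zero.

**Algorithm 2.1** SVRG-AS and SARAH-AS [5]

**Parameters:** epoch length $m$, initial point $\tilde w_0$, initial stepsize $\eta_{\rm init}$, and the rule (2.1).

For $k=0,1,2,\dots$:

1. Set $w_0=\tilde w_k$, $v_0=\nabla F(w_0)$ and $w_1=w_0-\eta_0^kv_0$.
2. For $t=1,\dots,m-1$, draw $i_t$ uniformly from $\{1,\dots,n\}$, independently of the past, and set
$$v_t=\begin{cases}\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_0)+v_0&\text{(SVRG-AS)},\\ \nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_{t-1})+v_{t-1}&\text{(SARAH-AS)},\end{cases}\qquad w_{t+1}=w_t-\eta_t^kv_t.$$
3. Set $\tilde w_{k+1}=w_m$.

Theorems 4 and 5 of [5] assume, for some $\theta\in(0,1)$, that

$$m^h>\kappa^2+\frac{\kappa^2}{\theta}\quad\text{and}\quad m^{1-h}>\kappa^2+\frac{\theta\kappa}2\qquad\text{(SVRG-AS)},\tag{2.3}$$

$$m^h>\frac{\kappa^2}{2\theta}+\frac\kappa2\quad\text{and}\quad m^{1-h}>\theta\kappa\qquad\text{(SARAH-AS)}.\tag{2.4}$$

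Using (2.2) in every epoch, they conclude that $E\Delta(\tilde w_k)<\tilde\alpha^k\Delta(\tilde w_0)$ for some $\tilde\alpha<1$.

## 3 Convergence with the Adaptive Stepsize

Fix an epoch and condition on everything before it, so that $w_0$ and the stepsizes $\eta_t=\eta_t^k>0$ are deterministic. Let $E_t$ denote expectation over $i_t$ given the earlier draws, and put

$$g_t=\nabla F(w_t),\qquad D_t=E\Delta(w_t).$$

Smoothness (A.1) and strong convexity (A.3) give

$$D_{t+1}\le D_t-\eta_tE\Big[g_t^Tv_t-\frac{L\eta_t}2\|v_t\|^2\Big],\qquad E\|g_t\|^2\ge2\mu D_t.\tag{3.1}$$

To prove (1.2), it therefore suffices to bound the expected bracket from below by $\gamma\mu(D_t-\theta D_0)$.

### 3.1 The SVRG-AS Method

**Lemma 1** *Let $0<\theta<1$ and suppose that $L\eta_t\le\dfrac{\theta\mu}{(1+\theta)L}$ throughout the epoch. Then SVRG-AS satisfies (1.2) with $\gamma=2/(1+\theta)$.*

*Proof* As in [2], let $Y(w)=\nabla f_{i_t}(w)-\nabla f_{i_t}(w_*)$, with a dummy draw $i_0$ when $t=0$. For $w\in\{w_0,w_t\}$ we have $E_tY(w)=\nabla F(w)$, and averaging (A.1) over the components gives $E_t\|Y(w)\|^2\le2L\Delta(w)$. Now

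$$v_t=Y(w_t)-\big(Y(w_0)-E_tY(w_0)\big),$$

and centering does not increase a second moment. Hence $E_tv_t=g_t$ and $E\|v_t\|^2\le4L(D_t+D_0)$. The expected bracket in (3.1) is thus at least

$$2\mu D_t-\frac{2\theta\mu}{1+\theta}(D_t+D_0)=\frac{2\mu}{1+\theta}(D_t-\theta D_0).\qquad\square$$

### 3.2 The SARAH-AS Method

**Lemma 2** *Let $0<\theta<1$ and suppose that $L\eta_t\le\dfrac{2\theta\mu}{L+\theta\mu}$ throughout the epoch. Then SARAH-AS satisfies (1.2) with $\gamma=1$.*

*Proof* Put

$$Q_t=L\|v_t-g_t\|^2+\theta\mu\|v_t\|^2.$$

At step $t\ge1$, the vector $v$ changes by $z=\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_{t-1})$, and $v-g$ changes by the centered vector $z-E_tz$. Therefore

$$E_tQ_t-Q_{t-1}\le E_t\big[(L+\theta\mu)\|z\|^2+2\theta\mu\,z^Tv_{t-1}\big]\le0,$$

where the last step uses the stepsize bound and $z^Tv_{t-1}\le-\|z\|^2/(L\eta_{t-1})$, which is (A.2). Since $Q_0=\theta\mu\|g_0\|^2\le2\theta\mu LD_0$ by (A.3), we get $E\|v_t-g_t\|^2\le2\theta\mu D_0$. As $L\eta_t\le1$, the expected bracket in (3.1) is at least

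$$E\big[g_t^Tv_t-\tfrac12\|v_t\|^2\big]=\tfrac12E\big[\|g_t\|^2-\|v_t-g_t\|^2\big]\ge\mu(D_t-\theta D_0).\qquad\square$$

### 3.3 Convergence Analysis of SVRG-AS and SARAH-AS

**Theorem 1** *Let Assumption 1 hold and let $0<\theta<1$. Suppose that every exponent $h$ in use satisfies*

$$m^h\ge\kappa^2+\frac{\kappa^2}\theta\quad\text{(SVRG-AS)},\qquad m^h\ge\frac{\kappa^2}{2\theta}+\frac\kappa2\quad\text{(SARAH-AS)}.\tag{3.2}$$

*Let $\bar h\le1$ be an upper bound for these exponents. Take $\gamma=2/(1+\theta)$ for SVRG-AS and $\gamma=1$ for SARAH-AS, and define*

$$r=\Big(1-\frac{\gamma}{\kappa m^{\bar h}}\Big)^m,\qquad\alpha=\theta+(1-\theta)r.$$

*Then $\alpha<1$, and every epoch obeying (2.2), in particular every epoch $k\ge1$, satisfies*

$$E\Delta(\tilde w_{k+1})\le\alpha\,E\Delta(\tilde w_k).$$

*If epoch $0$ also obeys (2.2), then*

$$E[F(\tilde w_k)-F(w_*)]\le\alpha^k[F(\tilde w_0)-F(w_*)]\qquad\text{for all }k\ge0.\tag{3.3}$$

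*Proof* Substituting (3.2) into $\eta_t\le1/(m^h\mu)$ gives exactly the hypothesis of Lemma 1 or Lemma 2, so (1.2) holds. Condition (3.2) also gives $m^h>\gamma$, so by (2.2),

$$0<1-\gamma\mu\eta_t\le1-\frac\gamma{\kappa m^{\bar h}}<1.$$

Thus $0<r<1$ and $\alpha<1$. Because these factors are positive, we may iterate (1.2) to obtain

$$D_m-\theta D_0\le(1-\theta)D_0\prod_{t=0}^{m-1}(1-\gamma\mu\eta_t)\le(1-\theta)rD_0.$$

That is, $D_m\le\alpha D_0$. Take expectations over the earlier epochs and induct on $k$. $\square$

*Remark 1* The first inequalities in (2.3) and (2.4) imply (3.2), so Theorem 1 contains Theorems 4 and 5 of [5]. Their strict inequality follows with any $\tilde\alpha\in(\alpha,1)$, apart from the necessary exceptions $k=0$ and $\tilde w_0=w_*$.

*Remark 2* The bound (3.3) needs a restriction on $\eta_{\rm init}$, which is implicit in [5]. For $n=1$, $F(w)=w^2/2$ and $\eta_{\rm init}=3$, epoch $0$ multiplies the gap by $4^m$. For an arbitrary initial stepsize, Theorem 1 gives $E\Delta(\tilde w_k)\le\alpha^{k-1}E\Delta(\tilde w_1)$ for $k\ge1$.

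*Remark 3* Both schedules tested in [5] have $h\to1$ as $k\to\infty$. For them $m^{1-h}\to1$, so the second inequality in (2.3) eventually fails, whatever $m$ is. Theorem 1 covers these schedules with $\bar h=1$, provided (3.2) holds at the smallest exponent.

## 4 Numerical Comparison

This section is not needed for the proof. Fix $h=\bar h$ and assume (2.3) or (2.4). The value of $\theta$ that gives equality in (3.2) is

$$q=\frac{\kappa^2}{m^h-\kappa^2}\quad\text{(SVRG-AS)},\qquad q=\frac{\kappa^2}{2m^h-\kappa}\quad\text{(SARAH-AS)},$$

and $q<1$. Compute $r$ with this value. The sharpest bound on the factor in the proofs of Theorems 4 and 5 of [5] is $q+r$. Theorem 1, applied with $q$ in place of $\theta$, gives

$$\alpha=q+r-qr=1-(1-q)(1-r).$$

The term $qr$ is lost in [5] when a finite geometric series is replaced by an infinite one. To bring $q+r$ below one, the argument there needs an inequality of the form $\theta<1-e^{-x}$, but the conditions are derived from its consequence $\theta<x$. Table 1 shows that this does not suffice: each row satisfies both inequalities in (2.3) or (2.4), yet $q+r>1$.

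**Table 1** Convergence factors for $h=1/2$, rounded to three decimals

| Method | $\kappa$ | $m$ | $\theta$ in (2.3), (2.4) | $q$ | $r$ | Bound $q+r$ of [5] | $\alpha$ |
|---|---|---|---|---|---|---|---|
| SVRG-AS | 1.05 | 5 | 0.99 | 0.973 | 0.059 | 1.032 | 0.974 |
| SARAH-AS | 2 | 10 | 0.95 | 0.925 | 0.179 | 1.104 | 0.938 |

## 5 Conclusion

SVRG-AS and SARAH-AS converge linearly for the same reason: within an epoch, each step contracts the excess of the expected gap over $\theta$ times its initial value. The upper bound on the stepsize determines $\theta$, and the lower bound determines the speed of the contraction. The proof applies unchanged to any rule that fixes its stepsizes at the start of each epoch and keeps them within these bounds.

## A Appendix

The following inequalities are standard; see [13, Section 2.1].

**Lemma 3** *If $f$ is convex with $L$-Lipschitz gradient, then for all $x,y$,*

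$$\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\nabla f(y)^T(x-y)\le\frac L2\|x-y\|^2,\tag{A.1}$$

$$\|\nabla f(x)-\nabla f(y)\|^2\le L(\nabla f(x)-\nabla f(y))^T(x-y).\tag{A.2}$$

*Under Assumption 1, for all $w$,*

$$2\mu\Delta(w)\le\|\nabla F(w)\|^2\le2L\Delta(w).\tag{A.3}$$

*Proof* Integrating the gradient along the segment from $y$ to $x$ gives the upper bound in (A.1). Call the middle expression $\varphi(x)$. It is nonnegative and has an $L$-Lipschitz gradient, so the same upper bound applied to $\varphi$ yields

$$0\le\varphi\big(x-\nabla\varphi(x)/L\big)\le\varphi(x)-\|\nabla\varphi(x)\|^2/(2L).$$

This is the lower bound in (A.1). Adding it to its copy with $x$ and $y$ exchanged gives (A.2). Taking $f=F$ and $y=w_*$ gives the right side of (A.3). The left side follows from

$$F(w_*)\ge F(w)+\nabla F(w)^T(w_*-w)+\frac\mu2\|w_*-w\|^2\ge F(w)-\frac{\|\nabla F(w)\|^2}{2\mu}.\qquad\square$$
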